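\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Rfix}{\mathcal{R}_{\mathrm{fix}}}
\newcommand{\Rsch}{\mathcal{R}_{\mathrm{sch}}}
\newcommand{\Rad}{\mathcal{R}_{\mathrm{ad}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Bounds On The Number Of Bins Per Observation For Minimax Wasserstein Estimation When $d<2v$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobs, Patel, Bhattacharya and Pati showed that when $d<2v$, a histogram with order $n^{d/2v}$ bins estimates any distribution on the unit cube from $n$ i.i.d.\ observations at the minimax $W_v$ rate $n^{-1/2v}$. We determine how far the number of bins can be lowered. Each observation is recorded only through its bin in a partition with at most $m$ cells. The partition may be fixed, may follow a schedule chosen in advance, or may adapt to earlier records. For all $d<2v$ we find the three minimax risks, up to constants independent of $n$ and $m$. To retain the rate $n^{-1/2v}$, a fixed partition needs order $n^{d/2v}$ bins, whatever their shape. With changing partitions, two bins suffice if $d<v$, and order $n^{d/v-1}$ are necessary and sufficient if $v<d<2v$. Our main results concern $d=v$. For $W_1$ on the line, order $\log^2 n$ bins are necessary and sufficient, with or without adaptation. For $d=v\geq 2$, which includes $W_2$ in the plane, the answer for schedules is order $\log n$, while one round of feedback reduces it to two. The saving is in what is recorded per observation: the final estimate is still a histogram with order $n^{d/2v}$ cells.
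\end{abstract}

\section{Introduction}

For $1\leq v<\infty$, the Wasserstein distance between probability measures $\mu$ and $\nu$ on $[0,1)^d$ is
\begin{equation}
W_v(\mu,\nu):=\Big(\inf_{\pi}\int\|x-y\|^v\dd\pi(x,y)\Big)^{1/v},
\end{equation}
where $\pi$ ranges over couplings of $\mu$ and $\nu$. If $d<2v$, the minimax rate for estimating an arbitrary $P_0$ from independent observations $Y_1,\dots,Y_n$ is $n^{-1/2v}$ \citep{singh}. \citet{jacobs} observed that this rate survives heavy rounding of the data. It is enough to know which of order $n^{d/2v}$ congruent cubes contains each observation.

The number of bins plays two roles in their result. It is the number of counts held by the statistician, and it is the number of values that the record of one observation can take. The second quantity is the relevant one when observations are logged or transmitted separately, or when each respondent answers one multiple choice question. The two coincide only because every observation is placed in the same partition.

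In this paper we allow arbitrary Borel bins, and we allow the partition to change between observations. We call the design \emph{fixed} if it does not change, \emph{scheduled} if all partitions are chosen before sampling, and \emph{adaptive} if they may depend on earlier records. Table \ref{tab} gives the order of the least number of bins per observation that preserves the rate $n^{-1/2v}$. The four settings that \citet{jacobs} single out for practice fall in four different rows.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Regime & Example $(d,v)$ & Fixed & Scheduled & Adaptive\\
\hline
$d<v$ & $(1,2)$ & $n^{d/2v}$ & $2$ & $2$\\
$d=v=1$ & $(1,1)$ & $n^{1/2}$ & $\log^2 n$ & $\log^2 n$\\
$d=v\geq2$ & $(2,2)$ & $n^{1/2}$ & $\log n$ & $2$\\
$v<d<2v$ & $(3,2)$ & $n^{d/2v}$ & $n^{d/v-1}$ & $n^{d/v-1}$\\
\hline
\end{tabular}
\caption{Bins per observation that are necessary and sufficient, up to constant factors, for worst case risk of order $n^{-1/2v}$.}
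\label{tab}
\end{table}

The third row is the most delicate. In the plane, a single question per observation of the form ``is $Y_t$ in this square?'' attains the same minimax $W_2$ rate as the exact data. The squares for the second half of the sample are chosen after seeing the answers from the first half. Without such feedback, no bounded number of bins of any shape attains the rate.

The reason is geometric. When $d=v$, each of about $\log n$ spatial scales can contribute the full minimax error. For $v>1$, however, misplaced mass at scale $s$ is expensive only near holes of $P_0$ whose size is comparable to $s$. Elsewhere it can be relayed through many short moves. Holes of different sizes occupy disjoint volume, so a typical location matters at only a bounded number of scales. A pilot sample can find those scales, whereas a schedule has to cover all of them. For $v=1$ relaying saves nothing, and feedback does not help.

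Section \ref{sec:prior} reviews related work and Section \ref{sec:notation} fixes notation. Section \ref{sec:theory} states the theorems and the tools behind them. Section \ref{sec:app} describes their use, and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

\subsection{Prior work}\label{sec:prior}

Rates for the empirical measure are proved by \citet{fournier}, \citet{singh} and \citet{weed} through multiresolution bounds. \citet{nwb} treat smooth densities. \citet{jacobs} prove the upper bound behind the fixed column of Table \ref{tab}, along with a posterior contraction theorem, but give no lower bound on the number of bins. \citet{jp} use a fixed grid to reduce the running time of Wasserstein distance estimation.

Recording one of $m$ labels per observation is the communication constraint of distributed estimation. For a distribution on $k\geq m$ points, the total variation risk is of order $k/\sqrt{nm}$ when this is small, and sequential adaptation does not improve it \citep{han,barnes,acharyaInt}. \citet{acharyaBesov} obtain rates for Besov densities under $L^r$ losses. Our bounds for $d\neq v$ combine the techniques of these papers with the multiresolution bound. Our lower bounds use their device of summing information over coordinates by Bessel's inequality, in a form close to that of \citet{acharyaUnified}. At $d=v$, the same combination shows that order $\log^3 n$ bins suffice, and a lower bound at a single scale does not rule out two. We are not aware of sharper earlier bounds in this case.

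Using a pilot to allocate a second round appears in the work of \citet{chen} on discrete distributions. A gain from interaction is known for sparse mean estimation \citep{acharyaRole}. The gain in Theorem \ref{thm:gap} occurs in a class with no structural assumption.

Our upper bound for $d=v\geq2$ replaces the multiresolution bound with a dual bound that depends on the measures being compared. In this respect it resembles the weighted Sobolev bound of \citet{peyre}. Its proof compares a measure with a mixture, as in \citet{gho}. We also use Whitney cubes and the weak type maximal inequality, both of which are classical \citep{stein}.

\section{Notation and definitions}\label{sec:notation}

Let $\mathcal P_d$ be the Borel probability measures on $[0,1)^d$. We take $\|\cdot\|$ to be the maximum norm; another norm changes only constants. We write $\mu f=\int f\dd\mu$. The Lebesgue measure of $A$ is $|A|$, and $\langle\cdot,\cdot\rangle$ is the Lebesgue inner product. The letters $c,C$ denote positive constants. These, and the constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $d$ and $v$.

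Let $\cS_j$ be the partition of $Q_0=[0,1)^d$ into half-open dyadic cubes of side $s_j=2^{-j}$, and let $\cQ_K=\cS_1\cup\dots\cup\cS_K$. A dyadic cube $Q$ has side $s_Q$ and parent $Q'$. A \emph{histogram of depth $K$} is a probability measure whose density is constant on each member of $\cS_K$. Every $\mu\in\mathcal P_d$ is within $W_v$ distance $2^{-K}$ of the histogram with the same masses on $\cS_K$.

\section{Histograms with changing bins}\label{sec:theory}

\subsection{Setup}

Let $Y_1,\dots,Y_n$ be i.i.d.\ from $P_0\in\mathcal P_d$, and let $U$ be an independent random seed.

\begin{definition}
An \emph{adaptive design with $m$ bins} chooses, for each $t$, a partition $\cB_t$ of $[0,1)^d$ into at most $m$ Borel sets, as a measurable function of $(U,Z_1,\dots,Z_{t-1})$. The record $Z_t$ is the index of the set containing $Y_t$. The design is \emph{scheduled} if the partitions depend only on $U$. It is \emph{fixed} if it is scheduled and $\cB_1=\dots=\cB_n$.
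\end{definition}

An estimator $\tilde P$ is a function of $(U,Z_1,\dots,Z_n)$. Define
\[
\Rad(n,m):=\inf\sup_{P_0\in\mathcal P_d}\E_{P_0}W_v(\tilde P,P_0),
\]
where the infimum is over adaptive designs and estimators. Define $\Rsch$ and $\Rfix$ in the same way, so that $\Rad\leq\Rsch\leq\Rfix$. Lower bounds on $\Rad$ and $\Rsch$ also cover randomized labels, since the randomness can be included in $U$. The lower bound of \citet{singh} for unrounded data gives
\begin{equation}\label{eq:classical}
\Rad(n,m)\gtrsim n^{-1/2v}.
\end{equation}

\subsection{Analysis}

The three theorems hold uniformly over integers $n,m\geq2$.

\begin{theorem}\label{thm:fixed}
If $d<2v$, then
\[
\Rfix(n,m)\asymp n^{-1/2v}+m^{-1/d}.
\]
Moreover, if a scheduled design uses at most $M$ distinct bins in total for each value of the seed, then every estimator based on it has worst case risk $\gtrsim M^{-1/d}$.
\end{theorem}

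The next theorem covers the regimes in which feedback has no effect on the rate.

\begin{theorem}\label{thm:nogap}
In the three regimes listed,
\[
\Rad(n,m)\asymp\Rsch(n,m)\asymp
\begin{cases}
n^{-1/2v} & d<v,\\
n^{-1/2}+(nm)^{-1/2}\log n & d=v=1,\\
n^{-1/2v}+(nm)^{-1/2d} & v<d<2v.
\end{cases}
\]
\end{theorem}

In the remaining regime, feedback changes the rate.

\begin{theorem}\label{thm:gap}
If $d=v\geq2$, then
\[
\Rsch(n,m)\asymp n^{-1/2d}\Big(1+\frac{\log n}{m}\Big)^{1/2d},
\qquad
\Rad(n,m)\asymp n^{-1/2d}.
\]
The adaptive rate is attained by a design with two stages in which every partition consists of one dyadic cube and its complement.
\end{theorem}

The proofs use four tools. The first is Lemma 6 of \citet{singh}, specialized to dyadic partitions.

\begin{result}[Multiresolution bound]\label{res:multi}
For $\mu,\nu\in\mathcal P_d$ and $K\geq1$,
\[
W_v^v(\mu,\nu)\leq2^{-Kv}+2^v\sum_{Q\in\cQ_K}s_Q^v|\mu(Q)-\nu(Q)|.
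\]
\end{result}

The second turns an allocation of observations to cubes into a design.

\begin{result}[Scheduling]\label{res:deal}
Let $N_Q$, $Q\in\cQ_K$, be integers with $1\leq N_Q\leq n$ and $\sum_QN_Q\leq n(m-1)$. There is a scheduled design with $m$ bins that yields statistics $\hat p_Q$ with $N_Q\hat p_Q\sim\mathrm{Binomial}(N_Q,P_0(Q))$. The statistics of disjoint cubes have nonpositive covariance.
\end{result}

The third is a form of Assouad's lemma. For a sign vector $\sigma$, let $\sigma^i$ denote $\sigma$ with coordinate $i$ reversed.

\begin{result}[Information bound]\label{res:assouad}
Let $P_\sigma$, $\sigma\in\{-1,1\}^I$, be mutually absolutely continuous, with $I$ finite. Fix an adaptive design. Draw $\sigma$ uniformly, sample from $P_\sigma$, and let $\sigma'$ be a conditionally independent copy of $\sigma$ given $(U,Z_1,\dots,Z_n)$. With $0/0=0$, put
\[
\kappa_i:=\E\sum_{t=1}^n\sum_{B\in\cB_t}\frac{(P_\sigma(B)-P_{\sigma^i}(B))^2}{P_{\sigma^i}(B)}.
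\]
Then $\Prob(\sigma_i\neq\sigma_i')\geq\frac14-\frac{\kappa_i}{8}$, and every estimator has worst case risk at least $\frac12\E W_v(P_\sigma,P_{\sigma'})$.
\end{result}

The fourth is the main tool for Theorem \ref{thm:gap}. It bounds $W_v$ using step functions whose local resolution $r$ carries a penalty.

\begin{definition}\label{def:adm}
Let $\epsilon=2^{-K}$ and let $r:[0,1)^d\to[\epsilon,2]$ be $1$-Lipschitz. A dyadic cube $A$ is \emph{flat} for $r$ if $s_A\leq\inf_Ar$. The pair $(f,r)$ is \emph{admissible} if $f$ is constant on every flat cube and
\[
|f(x)-f(y)|\leq(r(x)+\|x-y\|)^v\qquad\text{for all }x,y.
\]
\end{definition}

\begin{result}[Step function duality]\label{res:dual}
There is $\eta=\eta(v)>0$ such that, for all $K\geq1$ and $\mu,\nu\in\mathcal P_d$, some admissible pair satisfies
\[
c\,W_v^v(\mu,\nu)\leq(\mu-\nu)f-\eta\,(\mu+\nu)r^v+C\epsilon^v.
\]
\end{result}

\subsection{Discussion of main results}

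\subsubsection{Minimax theory}

Table \ref{tab} follows by asking when each rate is $\lesssim n^{-1/2v}$. No regularity of $P_0$ is used in the upper bounds. The terms involving $m$ in the lower bounds already arise for densities bounded by $8^d$.

The lower bound $\Rad(n,m)\gtrsim(nm)^{-1/2d}$ is proved for every $d$ and $v$. Hence risk of order $n^{-1/d}$ requires $m\gtrsim n$. Changing the partition therefore does not extend the polynomial saving of \citet{jacobs} to $d\geq2v$.

\subsubsection{Memory efficiency}

By Theorem \ref{thm:fixed}, the $n^{d/2v}$ bins of \citet{jacobs} are optimal as a \emph{total} over a schedule, even if the bins are random and irregular. Our estimators use $O(n^{d/2v})$ counts and return a histogram with $O(n^{d/2v})$ cells. The reduction in bins per observation thus costs only a constant factor in the number of counts.

\section{Applications to memory efficient inference}\label{sec:app}

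\subsection{Batch and streaming inference}

Suppose that $n$ is known and that observations are encoded separately, each with the same number of bits. In one batch without feedback, the minimax rate requires $2\log_2\log n+O(1)$ bits per observation for $W_1$ on the line. For $W_2$ in the plane it requires $\log_2\log n+O(1)$ bits. A fixed partition needs $\frac12\log_2n+O(1)$ bits in both cases. If the encoder can be updated once, halfway through the stream, the planar requirement drops to one bit.

\subsection{Use in estimating Wasserstein distance}

For any $P_1$, the plug-in error $|W_v(\tilde P,P_1)-W_v(P_0,P_1)|$ is at most $W_v(\tilde P,P_0)$, so our upper bounds apply to it. Mixing $\tilde P$ with the uniform distribution at weight $n^{-1/2}$ moves it by at most $n^{-1/2v}$. The estimate can therefore be given a positive density, which \citet{jacobs} recommend for semi-discrete transport solvers.

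\section{Conclusion}\label{sec:conc}

For every $d<2v$ we have found the order of the minimax risk as a function of the sample size and the number of bins, for fixed, scheduled and adaptive partitions. Within this range, feedback can improve the order of the risk exactly when $d=v\geq2$.

Our estimators minimize a discrepancy and are not posterior means. For $d=v\geq2$ we do not claim that the minimization can be done efficiently. We also leave open whether the pilot in Theorem \ref{thm:gap} can use only $o(n)$ observations.

\appendix
\begin{center}{\bf\Large Appendix}\end{center}

\section{Proofs of Results \ref{res:deal}, \ref{res:assouad} and \ref{res:dual}}

\begin{proof}[Proof of Result \ref{res:deal}]
Form a list in which each $Q$ appears $N_Q$ times consecutively, and deal its entries cyclically to the $n$ observations. Each observation receives at most $m-1$ cubes, and none twice. Record the smallest of these cubes that contains the observation, or that none does. This defines a partition with at most $m$ cells. Dyadic cubes are nested or disjoint, so the record determines membership in every assigned cube.

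Let $\hat p_Q$ be the fraction of the observations assigned to $Q$ that fall in $Q$. The covariance claim holds because the observations are independent and indicators of disjoint events have nonpositive covariance.
\end{proof}

\begin{proof}[Proof of Result \ref{res:assouad}]
Let $\Prob_\sigma$ be the law of $(U,Z_1,\dots,Z_n)$ under $P_\sigma$. The chain rule and $\mathrm{KL}\leq\chi^2$ give $\E\,\mathrm{KL}(\Prob_\sigma\|\Prob_{\sigma^i})\leq\kappa_i$. By convexity and Pinsker's inequality, the laws of the data given $\sigma_i=1$ and given $\sigma_i=-1$ are within $\sqrt{\kappa_i/2}\leq\frac12+\frac{\kappa_i}4$ in total variation. Every randomized guess of $\sigma_i$, including $\sigma_i'$, therefore errs with probability at least $\frac14-\frac{\kappa_i}8$.

The pairs $(\sigma,\tilde P)$ and $(\sigma',\tilde P)$ have the same law. The triangle inequality gives the last claim.
\end{proof}

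We record two consequences of Definition \ref{def:adm}. Every member of $\cS_K$ is flat, so the maximal flat cubes partition $Q_0$. Also, since $r$ is $1$-Lipschitz,
\begin{equation}\label{eq:flat}
r\leq2s_A\ \text{ on a cube $A$ that is not flat},\qquad
s_A\leq r\leq4s_A\ \text{ on a maximal flat cube $A$}.
\end{equation}
The second statement follows by applying the first to the parent of $A$, or from $r\leq2$ if $A=Q_0$.

\begin{proof}[Proof of Result \ref{res:dual}]
Put $\bar\mu=(\mu+\nu)/2$ and $T=W_v^v(\bar\mu,\nu)$. Since $W_v(\mu,\bar\mu)\leq2^{-1/v}W_v(\mu,\nu)$, the triangle inequality gives
\begin{equation}\label{eq:mid}
T\geq(1-2^{-1/v})^vW_v^v(\mu,\nu).
\end{equation}
By Kantorovich duality \citep[Theorem 5.10]{villani}, there are continuous functions $\phi,\chi$ on the closed cube with
\[
\phi(x)=\min_y\{\|x-y\|^v-\chi(y)\},\qquad T=\bar\mu\phi+\nu\chi.
\]
Taking $y=x$ shows that $\chi\leq-\phi$. Thus $(\mu-\nu)\phi=2(\bar\mu-\nu)\phi\geq2T$.

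Let $D(x)$ be the least value of $\|x-y\|$ over the minimizers $y$. This function is lower semicontinuous and at most $1$. An optimal coupling is concentrated on pairs $(x,y)$ in which $y$ is a minimizer for $x$, so $\bar\mu D^v\leq T$. Using a minimizer for one point as a competitor for the other gives
\begin{equation}\label{eq:phi}
|\phi(x)-\phi(z)|\leq v\|x-z\|\,\big(D(x)+D(z)+\|x-z\|\big)^{v-1}.
\end{equation}

For $\theta\in(0,1)$ to be chosen, define
\[
r(x):=\epsilon+\inf_y\{\theta D(y)+\|x-y\|\}.
\]
This function is $1$-Lipschitz, and $\epsilon\leq r\leq\epsilon+\theta D\leq2$. In each maximal flat cube $A$ choose a point $z_A$, and then a point $y_A$ of the closed cube with $\theta D(y_A)+\|z_A-y_A\|\leq r(z_A)$. By \eqref{eq:flat}, every $x\in A$ satisfies
\[
\|x-y_A\|\leq5r(x),\qquad D(y_A)\leq4r(x)/\theta.
\]
Set $g=\phi(y_A)$ on $A$. From \eqref{eq:phi} and $r\leq\theta(D+\epsilon/\theta)$ we obtain
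\[
|g-\phi|\leq C_1\theta(D+\epsilon/\theta)^v,\qquad
|g(x)-g(z)|\leq C_2(r(x)+\|x-z\|)^v,
\]
where $C_1$ depends only on $v$, and $C_2$ only on $v$ and $\theta$. Fix $\theta$ with $2^vC_1\theta\leq1$. Then
\[
(\mu-\nu)g\geq2T-2^vC_1\theta\,(T+\epsilon^v\theta^{-v})\geq T-C\epsilon^v,
\qquad(\mu+\nu)r^v\leq2^v(T+\epsilon^v).
\]
Take $f=g/C_2$ and $\eta=1/(2^{v+1}C_2)$. The pair $(f,r)$ is admissible, and
\[
(\mu-\nu)f-\eta(\mu+\nu)r^v\geq T/(2C_2)-C\epsilon^v.
\]
The claim follows from \eqref{eq:mid}.
\end{proof}

\section{Proofs of Theorems \ref{thm:fixed}, \ref{thm:nogap} and \ref{thm:gap}}

We may assume that $n$ exceeds a constant depending on $d$ and $v$. For bounded $n$, all the minimax risks and stated rates are of constant order by \eqref{eq:classical}. The bound $M^{-1/d}$ is proved for every $n$.

The following functions appear in several lower bounds. For a dyadic cube $Q=z+[0,s)^d$, put
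\[
Q^+=z+[s/8,s/4)^d,\qquad Q^-=z+[5s/8,3s/4)^d,\qquad\psi_Q=1_{Q^+}-1_{Q^-}.
\]
Each of $Q^\pm$ is at distance at least $s/8$ from the other and from the complement of $Q$. We have $\|\psi_Q\|_2^2\leq|Q|$. Functions attached to distinct cubes are orthogonal if their levels are equal or differ by at least three.

For $k=2^{jd}$ and $a\in[-1,1]^{\cS_j}$, let $P_a$ have density $1+\frac12\sum_Qa_Q\psi_Q$. Integrating the $1$-Lipschitz function $\sum_Q\operatorname{sign}(a_Q-a'_Q)\,(s_j/8-\operatorname{dist}(x,Q^+))_+$ shows that
\begin{equation}\label{eq:bump}
W_v(P_a,P_{a'})\geq W_1(P_a,P_{a'})\gtrsim k^{-1/d}\,\frac{\|a-a'\|_1}{k}.
\end{equation}

\subsection{Theorem \ref{thm:fixed}}

For the upper bound, take the largest $K$ with $2^{Kd}\leq m$ and use the empirical histogram on $\cS_K$. By Result \ref{res:multi} and Cauchy--Schwarz,
\[
\E W_v^v\lesssim2^{-Kv}+n^{-1/2}\sum_{j=1}^K2^{j(d/2-v)}\lesssim m^{-v/d}+n^{-1/2}.
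\]
This is the argument of \citet{jacobs}; the case $K=0$ is trivial.

By \eqref{eq:classical}, it remains to prove the bound $M^{-1/d}$. Choose $k=2^{jd}\geq2M$ with $k\asymp M$, and draw $a$ uniformly from $[-1,1]^k$. Given $U$, the law of the records depends on $a$ through at most $M$ linear forms. It therefore depends only on the orthogonal projection $\Pi a$ onto some subspace of dimension $k/2$. We can generate the records as a function of $(\Pi a,U,U')$, where $U'$ is a further independent seed.

Let $\hat a\in[-1,1]^k$ minimize $W_1(P_{\hat a},\tilde P)$. For fixed seeds it is a function of $\Pi a$. A Euclidean ball of radius $\rho\sqrt k$ in dimension $k/2$ has volume at most $(4\pi e\rho^2)^{k/4}$. Integrating over the fibers of $\Pi$ gives
\[
\Prob\big(\|a-\hat a\|_2\leq\sqrt k/20\big)\leq2^{-k}(4\pi e)^{k/4}\Big(\frac{4\pi e}{400}\Big)^{k/4}=\Big(\frac{\pi e}{20}\Big)^{k/2}<\frac12.
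\]
Outside this event, $\|a-\hat a\|_1\geq\frac12\|a-\hat a\|_2^2\geq k/800$. Since $W_1(P_a,P_{\hat a})\leq2W_v(P_a,\tilde P)$, the bound follows from \eqref{eq:bump}. \qed

\subsection{Theorem \ref{thm:nogap}}

\paragraph{The design.}
Given $K$ and positive weights with $\sum_{j=1}^Kw_j\leq1$, apply Result \ref{res:deal} with
\[
N_Q=N_j:=\min\{n,\lfloor w_jn(m-1)2^{-jd}\rfloor\},\qquad Q\in\cS_j.
\]
In each choice below the argument of the floor is at least $1$ for large $n$. Hence
\begin{equation}\label{eq:Nj}
\frac1{N_j}\lesssim\frac1n+\frac{2^{jd}}{w_jnm}.
\end{equation}

\paragraph{Upper bound for $d\neq v$.}
Let $\tilde P$ minimize $\sum_Qs_Q^v|\tilde P(Q)-\hat p_Q|$ over histograms of depth $K$. The histogram of $P_0$ is a competitor. Result \ref{res:multi}, Cauchy--Schwarz and \eqref{eq:Nj} give
\begin{align*}
\E W_v^v(\tilde P,P_0)&\lesssim2^{-Kv}+\sum_{j=1}^K2^{-jv}\sqrt{2^{jd}/N_j}\\
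&\lesssim2^{-Kv}+n^{-1/2}+(nm)^{-1/2}\sum_{j=1}^K2^{j(d-v)}w_j^{-1/2}.
\end{align*}
If $d<v$, use only two bins, $2^K\asymp n^{1/2v}$ and $w_j=c2^{-j(v-d)}$. The last sum is bounded.

If $v<d<2v$, first lower $m$, if necessary, to $\lceil n^{d/v-1}\rceil$. Take $2^{2Kd}\asymp nm$ and $w_j=c2^{-(K-j)(d-v)}$. The last term is then $\lesssim(nm)^{-1/2}2^{K(d-v)}\asymp2^{-Kv}$. Jensen's inequality completes both cases.

\paragraph{Upper bound for $d=v=1$.}
Take $2^K\asymp\sqrt n$ and $w_j=1/K$. Let $x_K$ be the left endpoint of the member of $\cS_K$ containing $x$. The binary expansion of $x_K$ splits $[0,x_K)$ into disjoint dyadic intervals, at most one of each level. Let $\hat F(x)$ be the sum of their statistics $\hat p_Q$.

An interval of level $j$ is used for a set of $x$ of measure at most $2^{-j}$. The covariances are nonpositive, so
\[
\int_0^1\operatorname{Var}\hat F(x)\dd x\leq\sum_{j=1}^K\frac{2^{-j}}{N_j}\lesssim\frac1n+\frac{K^2}{nm}.
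\]
The $L^1$ distance from $\E\hat F$ to the distribution function of $P_0$ is at most $2^{-K}$. Let $\tilde P$ be the histogram of depth $K$ whose distribution function is closest to $\hat F$ in $L^1$. Since $W_1$ is the $L^1$ distance between distribution functions, the risk of $\tilde P$ is $\lesssim n^{-1/2}+(nm)^{-1/2}\log n$.

\paragraph{Lower bound $(nm)^{-1/2d}$ for all $d$ and $v$.}
Choose $k=2^{jd}$ with $k^2\geq2nm$ and $k^2\asymp nm$. Apply Result \ref{res:assouad} to the measures $P_\sigma$ of \eqref{eq:bump}, with $\sigma\in\{-1,1\}^{\cS_j}$. Their densities are at least $1/2$, so Bessel's inequality gives
\[
\sum_Q\kappa_Q\leq\E\sum_t\sum_{B\in\cB_t}\frac2{|B|}\sum_Q\langle1_B,\psi_Q\rangle^2\leq\frac{2nm}k\leq k.
\]
Thus $\sigma$ and $\sigma'$ differ in at least $k/8$ coordinates on average. By \eqref{eq:bump}, the risk is $\gtrsim k^{-1/d}\asymp(nm)^{-1/2d}$.

\paragraph{Lower bound for $d=v=1$.}
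Let $I=\{1,\dots,\lfloor n^{1/4}\rfloor\}$ and $H=\sum_{i\in I}1/i\asymp\log n$. Let $P_\sigma$ have density
\[
1+\sum_{i\in I}\sigma_i\delta_i\cos(2\pi ix),\qquad\delta_i^2=\frac{iH}{4nm}.
\]
For large $n$, $\sum_i\delta_i\leq n^{-1/8}\sqrt H\leq\frac12$. Bessel's inequality gives $\sum_i\langle1_B,\cos(2\pi i\,\cdot)\rangle^2\leq|B|/2$. It follows that $\sum_i\kappa_i/\delta_i^2\leq4nm$, that is, $\sum_i\kappa_i/i\leq H$. By Result \ref{res:assouad},
\[
\sum_{i\in I}\frac{\Prob(\sigma_i\neq\sigma_i')}i\geq\frac H8.
\]
The distribution functions of $P_\sigma$ and $P_{\sigma'}$ differ by
\[
h(x)=\sum_{i\in I}(\sigma_i-\sigma_i')\frac{\delta_i\sin(2\pi ix)}{2\pi i}.
\]
Take norms with respect to the product of probability and Lebesgue measure. Orthogonality gives $\|h\|_2\gtrsim H/\sqrt{nm}$. Khintchine's inequality, applied separately to $\sigma$ and $\sigma'$, gives $\|h\|_4\lesssim H/\sqrt{nm}$. By H\"older's inequality,
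\[
\E W_1(P_\sigma,P_{\sigma'})=\|h\|_1\geq\|h\|_2^3/\|h\|_4^2\gtrsim H/\sqrt{nm}.
\]
Together with \eqref{eq:classical}, these bounds prove the theorem. \qed

\subsection{Theorem \ref{thm:gap}: lower bound}

From now on $v=d\geq2$. By \eqref{eq:classical}, we need only show that $\Rsch\gtrsim(\log n/(nm))^{1/2d}$.

Let $\mathcal J$ be the set of positive multiples $j$ of three with $2^{jd}\leq n^{1/4}$. Its size is $J\asymp\log n$. For $G\subseteq\cS_j$, let $P_G$ be obtained from Lebesgue measure by moving the mass of each $Q\in G$ uniformly onto $Q^+\cup Q^-$. For a Borel set $B$, define
\[
I_{j,G}(B):=\sum_{Q\in G}\frac{\langle1_B,\psi_Q\rangle^2}{|Q|\,P_G(B)}.
\]
The next lemma says that one bin cannot be informative at many scales.

\begin{lemma}\label{lem:onebin}
Let $G_j$ contain each member of $\cS_j$ independently with probability $1/2$. For every Borel set $B$,
$\sum_{j\in\mathcal J}\E I_{j,G_j}(B)\leq C$.
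\end{lemma}

\begin{proof}
Assume $|B|>0$ and put $t_j=2^{jd}|B|$. We have $|\langle1_B,\psi_Q\rangle|\leq\min(|Q|,|B|)$ and $\sum_{Q\in G}|\langle1_B,\psi_Q\rangle|\leq P_G(B)$. Hence $I_{j,G}(B)\leq\min(1,t_j)$ for every $G$.

Next, $P_{G_j}(B)\geq\sum_{Q\notin G_j}|B\cap Q|$. The right side has mean $|B|/2$ and variance at most $2^{-jd}|B|/4$. By Chebyshev's inequality, $\Prob(P_{G_j}(B)<|B|/4)\leq4/t_j$. Splitting on this event,
\[
\E I_{j,G_j}(B)\leq\min(t_j,4/t_j)+\frac4{|B|}\sum_{Q\in\cS_j}\frac{\langle1_B,\psi_Q\rangle^2}{|Q|}.
\]
The first terms have bounded sum because $t_j$ is a geometric sequence. The second terms sum to at most $4$ by Bessel's inequality, applied to all levels in $\mathcal J$ at once.
\end{proof}

Fix a scheduled design. The law of its partitions does not depend on the distribution being sampled. By Lemma \ref{lem:onebin}, some $j\in\mathcal J$ therefore satisfies
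\[
\E\sum_t\sum_{B\in\cB_t}I_{j,G_j}(B)\leq Cnm/J,
\]
where the expectation is over $U$ and $G_j$. Put $k=2^{jd}$. The set $G_j$ has at least $k/2$ members with probability at least $1/2$. By Markov's inequality, we can fix a set $G$ with at least $k/2$ members for which the expectation over $U$ alone is at most $4Cnm/J$.

For $\sigma\in\{-1,1\}^G$, define $P_\sigma$ by multiplying the density of $P_G$ on $Q^\pm$ by $1\pm\delta\sigma_Q$, where
\[
\delta=c_0\,k\sqrt{J/(nm)}.
\]
For large $n$ we have $\delta\leq1/2$, so $P_\sigma\geq P_G/2$. Reversing $\sigma_Q$ changes $P_\sigma(B)$ by $\pm8^d\delta\langle1_B,\psi_Q\rangle$. Hence
\[
\sum_{Q\in G}\kappa_Q\lesssim\frac{\delta^2}k\cdot\frac{nm}J=c_0^2k.
\]
Let $N(\sigma,\sigma')$ count the coordinates at which the two vectors differ. For a small constant $c_0$, Result \ref{res:assouad} gives $\E N(\sigma,\sigma')\geq k/16$.

If $\sigma_Q\neq\sigma_Q'$, one of $Q^\pm$ carries mass $\delta/k$ more under $P_\sigma$ than under $P_{\sigma'}$. Every coupling moves this excess a distance at least $s_j/8$. Since $s_j^d=1/k$,
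\[
W_d(P_\sigma,P_{\sigma'})\gtrsim\Big(\frac\delta k\cdot\frac{N(\sigma,\sigma')}k\Big)^{1/d}\geq\Big(\frac\delta k\Big)^{1/d}\frac{N(\sigma,\sigma')}k.
\]
By Result \ref{res:assouad}, the worst case risk is $\gtrsim(J/(nm))^{1/2d}$. \qed

\subsection{Theorem \ref{thm:gap}: upper bounds}

We define the estimator, give conditions under which its risk is $\lesssim\epsilon=2^{-K}$, and then verify those conditions for the two designs.

\paragraph{The estimator.}
Suppose that we have statistics $\hat p_Q$ for $Q\in\cQ_K$, and points $x_Q\in Q$ for $Q\in\cQ_K\cup\{Q_0\}$. With $\eta$ from Result \ref{res:dual}, put
\begin{gather*}
\Delta_Qf=f(x_Q)-f(x_{Q'}),\qquad\Lambda f=f(x_{Q_0})+\sum_{Q\in\cQ_K}\hat p_Q\Delta_Qf,\\
\Phi(\mu)=\sup_{(f,r)\text{ admissible}}\{\mu f-\Lambda f-\eta\,\mu r^d\}.
\end{gather*}
The function $\Phi$ is bounded, because admissible functions have oscillation at most $3^d$. Choose $\tilde P\in\mathcal P_d$ with $\Phi(\tilde P)\leq\inf\Phi+\epsilon^d$. Only finitely many functions $\Phi$ can occur in the designs below, so this choice is measurable. Replacing $\tilde P$ by its histogram of depth $K$ adds at most $\epsilon$ to the loss.

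Admissibility is preserved by $f\mapsto-f$. Result \ref{res:dual} therefore gives
\begin{equation}\label{eq:oracle}
c\,W_d^d(\tilde P,P_0)\leq\Phi(P_0)+\Phi(\tilde P)+C\epsilon^d\leq2\Phi(P_0)+C'\epsilon^d.
\end{equation}
An admissible $f$ is constant on each member of $\cS_K$. Telescoping along dyadic ancestors shows that $P_0f=f(x_{Q_0})+\sum_QP_0(Q)\Delta_Qf$. With $e_Q=|\hat p_Q-P_0(Q)|$, it follows that
\begin{equation}\label{eq:Phi}
\Phi(P_0)\leq\sup_{(f,r)}\Big\{\sum_{Q\in\cQ_K}e_Q|\Delta_Qf|-\eta P_0r^d\Big\}.
\end{equation}
If $Q'$ is flat then $\Delta_Qf=0$. Otherwise $r\leq4s_Q$ on $Q'$ by \eqref{eq:flat}. In both cases
\begin{equation}\label{eq:crude}
|\Delta_Qf|\leq6^d|Q|.
\end{equation}
The following bound is better where $r$ is small. Put $\beta=2d/3-1$, which is positive because $d\geq2$.

\begin{lemma}\label{lem:chain}
If $(f,r)$ is admissible, then for all $x,y$,
\[
|f(x)-f(y)|^{2/3}\lesssim r(x)^{1+\beta}+\|x-y\|\int_0^1r(x+t(y-x))^\beta\dd t.
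\]
\end{lemma}

\begin{proof}
Walk along the segment from $y$ to $x$. From a point $z$ take a step of length $r(z)/2$, shortening the last step so that it ends at $x$. The walk is finite since $r\geq\epsilon$.

On the step from $z$ we have $r\geq r(z)/2$, and $f$ changes by at most $(3r(z)/2)^d$. The $2/3$ power of this change is $\lesssim r(z)^{1+\beta}$. For a full step, this is at most a constant times the integral of $r^\beta$ along the step. For the last step it is $\lesssim r(x)^{1+\beta}$. Sum over the steps, using the subadditivity of $u\mapsto u^{2/3}$.
\end{proof}

\paragraph{Light cubes and weights.}
For $A\in\cS_j$ with $0\leq j\leq K$, put $L_A=L_j=2^{(K-j)/4}$, so that $s_j=\epsilon L_j^4$. Suppose that some members of $\cQ_K$ have been marked \emph{light}. A cube $A\in\cQ_K$ is \emph{misjudged} if
\[
A\text{ is light and }P_0(A)>\frac{2|A|}{L_A},\qquad\text{or}\qquad A\text{ is not light and }P_0(A)<\frac{|A|}{2L_A}.
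\]
The root $Q_0$ is neither light nor misjudged.

Let $\omega(x)$ be the side of the largest light cube containing $x$, or $0$ if there is none. Put
\[
u_j(x)=\max\{\omega(x)/s_j,\,1/L_j\}.
\]
A cube of $\cQ_K$ is \emph{active} if it is neither light nor contained in a light cube. If $Q\in\cS_j$ is active, then $\omega\leq s_j$ and $u_j\leq1$ on $Q'$. For such $Q$ define
\[
b_Q:=u_j(x_Q)^\beta+\int_0^1u_j\big(x_Q+t(x_{Q'}-x_Q)\big)^\beta\dd t\leq2.
\]
Put $b_Q=0$ for the other cubes. The next lemma shows that these weights, summed over all levels, are no larger in order than the contribution of a single level.

\begin{lemma}\label{lem:carleson}
Fix any marking and let the points $x_Q$ be independent and uniform in their cubes. There is a constant $C_3$ such that for all $K$ and all $\mu\in\mathcal P_d$,
\[
\E\sum_{Q\in\cQ_K}b_Q\sqrt{|Q|\mu(Q)}\leq C_3.
\]
\end{lemma}

\begin{proof}
Let $\mu^*(x)$ be the supremum of $\mu(A)/|A|$ over dyadic cubes $A\ni x$. The maximal cubes with $\mu(A)>t|A|$ are disjoint, so $|\{\mu^*>t\}|\leq1/t$. Consequently $\int\sqrt{\mu^*}\dd x\leq2$.

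For each $t\in[0,1]$, the point $x_Q+t(x_{Q'}-x_Q)$ lies in $Q'$ and has density at most $2^d/|Q|$. Thus $\E b_Q\lesssim|Q|^{-1}\int_{Q'}u_j^\beta$ for active $Q\in\cS_j$. Also $\mu(Q)/|Q|\leq2^d\mu^*$ on $Q'$. Each point lies in the parent of $2^d$ cubes of a given level. The expectation in the lemma is therefore at most a constant times
\[
\int\sqrt{\mu^*(x)}\sum_{\substack{1\leq j\leq K\\ s_j\geq\omega(x)}}\Big\{\Big(\frac{\omega(x)}{s_j}\Big)^\beta+L_j^{-\beta}\Big\}\dd x.
\]
Since $\beta>0$, the inner sum is bounded by two convergent geometric series.
\end{proof}

\begin{lemma}\label{lem:main}
Let the marking, the points $x_Q$ and positive integers $N_Q$ be random. Suppose that, given all of them, $N_Q\hat p_Q\sim\mathrm{Binomial}(N_Q,P_0(Q))$ for each $Q\in\cQ_K$. Assume that
\begin{enumerate}
\item[(i)] each $A\in\cQ_K$ is misjudged with probability at most $\exp(-c\,s_A/\epsilon)$;
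\item[(ii)] $\E\sum_Qb_Q\sqrt{|Q|P_0(Q)}\lesssim1$;
\item[(iii)] $N_Q\gtrsim\epsilon^{-2d}|Q|\,(b_Q+1/L_Q)$ for every $Q\in\cQ_K$, almost surely.
\end{enumerate}
Then $\E W_d^d(\tilde P,P_0)\lesssim\epsilon^d$.
\end{lemma}

\begin{proof}
Write $\E'$ for expectation given the marking, the points and the $N_Q$. By (iii),
\begin{equation}\label{eq:var}
\E'e_Q^2\lesssim\frac{\epsilon^{2d}P_0(Q)}{|Q|(b_Q+1/L_Q)},
\qquad
|Q|\,\E'e_Q\lesssim\epsilon^d\sqrt{L_Q|Q|P_0(Q)}.
\end{equation}
For $Q\in\cS_j$, let $\mathcal N(Q)$ be the set of dyadic cubes $A\subseteq Q'$ with $s_A\geq s_j/L_j$. It has $O(L_j^d)$ members, each with $s_A/\epsilon\geq L_j^3$. Call $Q$ \emph{suspect} if some member of $\mathcal N(Q)$ is misjudged.

Fix an admissible pair. We split the sum in \eqref{eq:Phi} into four groups, which together cover $\cQ_K$.

\emph{Group 1: cubes that are not active.} By \eqref{eq:crude}, these contribute at most $6^dX_1$, where $X_1=\sum_{Q\text{ not active}}|Q|e_Q$. Apply \eqref{eq:var} and then Cauchy--Schwarz at each level inside each maximal light cube. Since $L_j$ decreases geometrically in $j$,
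\[
\E'X_1\lesssim\epsilon^d\sum_{A\text{ maximal light}}\sqrt{L_A|A|P_0(A)}.
\]
If $A$ is not misjudged, its term is at most $\sqrt2|A|$, and these terms sum to at most $\sqrt2$. By (i) and Cauchy--Schwarz, the other terms have expected sum at most $\sum_jL_j^{1/2}\exp(-cL_j^4)\lesssim1$. Thus $\E X_1\lesssim\epsilon^d$.

\emph{Group 2: suspect cubes.} These contribute at most $6^dX_2$, where $X_2=\sum_{Q\text{ suspect}}|Q|e_Q$. By \eqref{eq:var}, (i) and a union bound,
\[
\E X_2\lesssim\epsilon^d\sum_jL_j^{d+1/2}\exp(-cL_j^3)\lesssim\epsilon^d.
\]

\emph{Group 3: active cubes for which every flat member of $\mathcal N(Q)$ is light.} Let $Q\in\cS_j$ be such a cube. Its parent belongs to $\mathcal N(Q)$ and is not light, so it is not flat. Every maximal flat cube meeting $Q'$ is therefore contained in $Q'$. Such a cube is light or has side less than $s_j/L_j$. By \eqref{eq:flat}, $r\leq4s_ju_j$ on $Q'$.

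Lemma \ref{lem:chain} now gives $|\Delta_Qf|^{2/3}\lesssim s_j^{1+\beta}b_Q$, that is, $|\Delta_Qf|\lesssim|Q|b_Q^{3/2}$. The group contributes at most a constant times $X_3=\sum_Q|Q|b_Q^{3/2}e_Q$. By the first bound in \eqref{eq:var} and (ii),
\[
\E X_3\lesssim\epsilon^d\,\E\sum_Qb_Q\sqrt{|Q|P_0(Q)}\lesssim\epsilon^d.
\]

\emph{Group 4: the remaining cubes.} If $Q\in\cS_j$ is in this group, then $\mathcal N(Q)$ contains a flat cube $A$ that is neither light nor misjudged. On $A$ we have $r^d\geq|A|$, and also $L_A\leq2L_j$. Hence
\[
\int_{Q'}r^d\dd P_0\geq\frac{|A|^2}{2L_A}\geq\frac{|Q|^2}{4L_j^{2d+1}}.
\]
The sum of $|Q|^2$ over the cubes of this group at level $j$ is thus $\lesssim L_j^{2d+1}P_0r^d$. By \eqref{eq:crude} and Cauchy--Schwarz, the group contributes at most $CV\sqrt{P_0r^d}$, where
\[
V=\sum_{j=1}^KL_j^{d+1/2}\Big(\sum_{Q\in\cS_j}e_Q^2\Big)^{1/2}.
\]
From \eqref{eq:var}, $\E\sum_{Q\in\cS_j}e_Q^2\lesssim\epsilon^{2d}L_js_j^{-d}=\epsilon^dL_j^{1-4d}$. Minkowski's inequality gives
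\[
(\E V^2)^{1/2}\lesssim\epsilon^{d/2}\sum_jL_j^{1-d}\lesssim\epsilon^{d/2}.
\]

None of $X_1,X_2,X_3,V$ depends on $(f,r)$. Moreover $CV\sqrt{P_0r^d}-\eta P_0r^d\leq C^2V^2/(4\eta)$. By \eqref{eq:Phi},
\[
\Phi(P_0)\lesssim X_1+X_2+X_3+V^2.
\]
Taking expectations in \eqref{eq:oracle} proves the lemma.
\end{proof}

\paragraph{The scheduled design.}
If $m>\lceil\log n\rceil$, use only $\lceil\log n\rceil$ bins. This does not change the order of the claimed rate. Choose $K$ with
\[
\epsilon^{-2d}\asymp\frac{nm}{\log n}\lesssim n,
\]
so that $K\asymp\log n$. Apply Result \ref{res:deal} with
\[
N_Q=\min\{n,\lfloor n(m-1)|Q|/K\rfloor\}\gtrsim\epsilon^{-2d}|Q|.
\]
Draw the points $x_Q$ independently and uniformly.

Neither the design nor the estimator uses a marking. For the analysis we may therefore mark $A$ light exactly when $P_0(A)<|A|/L_A$. No cube is then misjudged, so (i) holds. Lemma \ref{lem:carleson} gives (ii), and (iii) holds because $b_Q+1/L_Q\leq3$. By Lemma \ref{lem:main} and Jensen's inequality, the risk is $\lesssim\epsilon\asymp(\log n/(nm))^{1/2d}$.

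\paragraph{The adaptive design.}
Choose $K$ with $\epsilon^{-2d}\asymp n$, and let $n_1=\lfloor n/2\rfloor$. Note that $\sum_{Q\in\cQ_K}|Q|/L_Q=\sum_{j=1}^KL_j^{-1}<7$. Also $n_1|Q|/L_Q\geq n_1\epsilon^d\asymp\sqrt n$, so for large $n$ the floors below lose at most a factor of two.

In the first stage, apply Result \ref{res:deal} to $n_1$ observations with two bins and
\[
N_Q^0=\Big\lfloor\frac{n_1|Q|}{7L_Q}\Big\rfloor.
\]
Mark $Q$ light if its observed frequency is less than $|Q|/L_Q$. By the multiplicative Chernoff bounds, $Q$ is misjudged with probability at most
\[
\exp\Big(-\frac{N_Q^0|Q|}{6L_Q}\Big)\leq\exp\big(-c(s_Q/\epsilon)^{2d-1/2}\big).
\]
This gives (i).

Next draw independent uniform points $x_Q$, conditioned on the event $\sum_Q|Q|b_Q\leq2C_3$. For every marking this event has probability at least $1/2$, by Markov's inequality and Lemma \ref{lem:carleson} with $\mu$ equal to Lebesgue measure. The conditioning therefore at most doubles the expectation of a nonnegative variable. Lemma \ref{lem:carleson} with $\mu=P_0$ now gives (ii).

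In the second stage, apply Result \ref{res:deal} to $n_1$ new observations with two bins and
\[
N_Q=\Big\lfloor\frac{n_1|Q|(b_Q+1/L_Q)}{2C_3+7}\Big\rfloor.
\]
These numbers depend only on the first stage and the seed. They sum to at most $n_1$ and satisfy (iii). By Lemma \ref{lem:main}, the risk is $\lesssim\epsilon\asymp n^{-1/2d}$. In both stages each observation is tested against at most one dyadic cube; observations that receive none can be given an arbitrary cube and ignored. \qed

\end{document}
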